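# Sharp Overlap and Noise Thresholds for Learning from Aggregated Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated labels record which labels occur in a group of samples, without saying which sample carries which. Shen, Yu, Sanghavi and Dhillon proposed the EAGLE estimator to undo this aggregation. They analyzed it for single-label samples in terms of a noise bound $f$, an embedding separation $\delta$ and a label overlap $q$. We study how far such worst-case guarantees can go when dimension and group size are unrestricted.

In their model with $\delta\le\sqrt2$, we find the exact noise level at which label embeddings stop being recoverable. Their noise tolerance can be improved by an unbounded factor as $q\to1$, while their bound is false as stated for some smaller $q$.

We then let each sample be a normalized sum of $s\ge2$ orthonormal embeddings plus bounded noise. Without noise, error-free imputation is possible if and only if $q\le1/s$. If $s-1$ is a prime power, the largest conflict between two explanations of the same noiseless data then grows as $(s-1)(sq-1)$ and jumps to $1$ at $q=s/(s^2-s+1)$. For $q\ll1/s$ and $1/s\ll f\ll1/\sqrt s$, the minimax error on the worst label is $(1+o(1))qs^2f^2$. EAGLE, solved exactly, has twice this error, and a new soft assignment attains the optimum.

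## 1 Introduction

In extreme multi-label classification, annotations are often attached to a collection of samples, such as all paragraphs of a page. Shen et al. [SYSD20] propose to impute sample-level labels first and then train a standard classifier. Their method, EAGLE, learns an embedding for each label from the groups that contain it. Within each such group, it gives the label to the closest sample.

Their analysis of the embedding needs no random grouping. It asks only that samples lie near their embeddings, that embeddings be separated, and that no label appear in more than a fraction $q$ of the groups of another. Without noise, any $q<1$ suffices.

Two questions remain. First, no lower bound accompanies the guarantee, so its noise tolerance might be far from the truth. Second, the analysis gives every sample one label, whereas the four benchmarks in [SYSD20] average between 3 and 19. With several labels per sample, unrelated labels can jointly imitate a shared one, and a small overlap must rule this out.

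We address both questions. Throughout, EAGLE means the exact maximizer that [SYSD20] analyze, rather than their iterative approximation. The contributions are as follows.

- For single-label samples and $\delta\le\sqrt2$, we find the exact noise threshold. A max-min estimator attains it. The matching example is also a counterexample to Theorem 2 of [SYSD20] (**Section 5**).
- For noiseless samples with $s$ equally weighted orthonormal labels, we show that the overlap threshold is $1/s$. When $s-1$ is a prime power, we determine the worst-case ambiguity at every overlap (**Section 5**). For $s\ge3$ and $q<1/(s-1)$, every completely ambiguous dataset is built from three-dimensional projective spaces (**Section 6**).
- In the same model with noise, for $q\ll1/s$ and $1/s\ll f\ll1/\sqrt s$, we show that EAGLE's worst-case error can be improved by an asymptotic factor of exactly two. The improvement costs one convex projection per group and label (**Sections 4 and 5**).

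## 2 Related Work

**Learning from ambiguous labels.** The setting is a case of multi-instance multi-label learning [ZZHL12]. The closest result is Theorem 2 of [SYSD20], and we know of no earlier lower bound in its model. The condition $q<1$ resembles the small ambiguity degree condition for partial labels [CST11, LD14]. Related conditions for multi-instance supervision appear in [WTR23]. These works give each instance one true label. Chen et al. [CGKK26] obtain nearly tight rates when the candidate correspondences are independent of the data, and an impossibility result when they are not. Their bounds do not involve label overlap.

**Recovering sets from their intersections.** Our noiseless multi-label data reveal the pairwise intersection sizes of the label sets. For sets of size two, reconstruction from such data is the subject of Whitney's theorem [Whi32]. Our toy example uses one of its exceptional symmetries. Zou and Kocay [ZK17] study a generalization to hypergraphs. Recovery is also known for random sets [CSTZ22] and under an algebraic independence condition [KT21]. Here the sets are arbitrary, the group labels are side information, and the aim is the exact tolerable overlap.

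**Others.** Seeking a point near every positive group goes back to [ML98]. Our max-min estimator is a spherical version of the smallest color-spanning ball [AHI+01], and its analysis uses the classical simplex bound [Ran55]. The value $1/s$ is familiar as a sufficient condition for superimposed codes [KS64]. We use Füredi's theorem on intersecting families [Für81], and the classical fact that dualities of projective 3-space preserve the intersection of lines (see [Cho49]). For orthonormal samples, our soft assignment reduces to sparsemax [MA16].

## 3 Problem Setup and Preliminaries

We first define the two models and the error measure. A small example then shows what changes when samples have several labels.

**Datasets and explanations.** A dataset consists of finitely many unit vectors $x_i$, with repeats allowed, partitioned into groups $\mathcal N_j$. Each group has a label set $\mathcal L_j$. Let $\mathcal M_k$ be the nonempty set of groups with label $k$. The dataset has *overlap at most* $q\in(0,1)$ if
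$$|\mathcal M_k\cap\mathcal M_h|\le q|\mathcal M_k|\qquad\text{for all }h\ne k.$$

**Definition 1.** An *explanation* with $s$ labels per sample and noise $f$ consists of unit embeddings $e_k$ and label sets $S_i$ of size $s$ such that
$$\mathcal L_j=\bigcup_{i\in\mathcal N_j}S_i,\qquad \Big\|x_i-\frac1{\sqrt s}\sum_{k\in S_i}e_k\Big\|\le f .$$
Sample $i$ *carries* $k$ if $k\in S_i$. In the *single-label model*, $s=1$ and the embeddings are at pairwise distance at least $\delta$. In the *multi-label model*, $s\ge2$ and the embeddings are orthonormal.

The single-label model is that of [SYSD20]. Their $f$ is the largest norm of an average of noise vectors, which equals the largest norm of a single one. The multi-label model is our extension. We take $f\le1$ and write $f=2\sin(\varphi/2)$. Thus $\varphi$ is the noise measured as an angle, and $\sin^2\varphi=f^2(1-f^2/4)$.

**Imputation error.** An *imputation* selects one sample of $\mathcal N_j$ for each $k\in\mathcal L_j$. Its error on label $k$ is the fraction of groups in $\mathcal M_k$ whose selected sample does not carry $k$.

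In the multi-label model, the *risk* of a possibly randomized rule is the supremum of its expected error. The supremum is over all datasets with overlap at most $q$, all their explanations, and all labels. Let $R(s,q,f)$ be the infimum of the risk over all rules. Rules see the entire dataset, including negative groups, and know $s,q,f$.

The *conflict* of two explanations on $k$ is the fraction of groups in $\mathcal M_k$ in which no sample carries $k$ under both. In such a group, every selection is wrong under at least one of them. Hence
$$\text{a conflict of }\beta\text{ implies }R\ge\beta/2. \tag{1}$$

**A toy example.** Take $s=2$, no noise, labels $1,2,3,4,a,b,c,d$, and six groups:

| Group | I | II | III | IV | V | VI |
|---|---|---|---|---|---|---|
| First sample | 12 | 13 | 14 | 23 | 24 | 34 |
| Second sample | cd | bd | bc | ad | ac | ab |

The overlap is $2/3$. Exchanging the two rows preserves every intersection size, and hence every inner product between samples. After an orthogonal change of embeddings, the exchanged table therefore explains the same data. No rule beats a coin toss, although $q<1$ and $f=0$.

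## 4 Algorithms

For each label, EAGLE computes
$$\hat e_k\in\arg\max_{\|e\|=1}\ \sum_{j\in\mathcal M_k}\max_{i\in\mathcal N_j}\langle x_i,e\rangle \tag{2}$$
and selects in each group a sample maximizing $\langle x_i,\hat e_k\rangle$. We write $R_{\rm E}(s,q,f)$ for its risk. All our statements hold however ties are broken.

We consider one change to each of these two steps. The sum in (2) lets a frequently co-occurring label make up for the few groups it misses. In the single-label model we therefore use
$$\tilde e_k\in\arg\max_{\|e\|=1}\ \min_{j\in\mathcal M_k}\max_{i\in\mathcal N_j}\langle x_i,e\rangle. \tag{3}$$

A hard assignment loses a whole group as soon as noise reverses a near tie. In the multi-label model we spread the label over the close candidates instead.

> **Algorithm 1: Soft assignment of label $k$**
>
> 1. Run EAGLE. Let $\bar x_k$ be the mean of the samples it selects for $k$.
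> 2. For each $j\in\mathcal M_k$, find a probability vector $\alpha$ on $\mathcal N_j$ minimizing $\big\|\sum_i\alpha_ix_i-2s\bar x_k\big\|$.
> 3. Select sample $i$ with probability $\alpha_i$.

**Complexity.** Step 2 is a convex quadratic program in $|\mathcal N_j|$ variables. Like EAGLE, both procedures use only positive groups. We do not claim that (2) or (3) can be solved efficiently.

## 5 Analysis

We begin with the model of [SYSD20]. We then treat multi-label samples, first without noise and then with it. All proofs are in the Appendix.

Let $0<\delta\le\sqrt2$ and $t=\lceil1/q\rceil$. Define $\varphi^\star\in(0,\pi/4)$ and $f^\star$ by
$$\sin2\varphi^\star=\delta\sqrt{\frac{t-1}{2t}},\qquad f^\star=2\sin\frac{\varphi^\star}2 .$$

**Theorem 2.** *Consider the single-label model with overlap at most $q$.*

*(a) If $f<f^\star$, then estimator (3) satisfies $\langle\tilde e_k,e_k\rangle\ge1-2f^2$ for every label.*

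*(b) If $f\ge f^\star$, then for each integer $G\ge2$ some dataset with groups of size at most $2G$ has $G$ explanations whose embeddings of a label $k$ are mutually orthogonal. Every unit-vector estimator has expected inner product at most $1/\sqrt G$ with one of these embeddings.*

*(c) If $q\ge1/2$ is rational and $\delta\sqrt{1-q}<f<f^\star$, then on some dataset estimator (2) is at angle more than $\pi/8$ from $e_k$.*

For small $\delta$, the threshold is $f^\star\approx\delta\sqrt{(t-1)/(8t)}$. This is a step function of $q$, rising from $\delta/4$ for $q\ge1/2$ to $\delta/\sqrt8$ as $q\to0$. The order $f^2$ in (a) is optimal, since even a labeled sample determines its embedding only to within angle $\varphi$.

For comparison, Theorem 2 of [SYSD20] asserts that
$$\langle\hat e_k,e_k\rangle\ge1-rf-(\sqrt2r+2)f^2,\qquad r=[1-q-2f/\delta]_+^{-1}-1 .$$
This is informative only for $f<(1-q)\delta/2$, whereas $f^\star\ge\delta/4$ always. By (c), the full gain as $q\to1$ requires changing the estimator.

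For smaller $q$ the assertion can fail. At $q=1/4$ and $\delta=0.1$ we have $f^\star<0.0307$, and the asserted bound at $f=f^\star$ exceeds $0.79$. Part (b) with $G=2$ allows at most $1/\sqrt2<0.71$. The proof in [SYSD20] deducts $\delta$ from an inner product for a separation of $\delta$, but unit vectors at that distance lose only $\delta^2/2$.

We turn to the multi-label model. Put $q_s=s/(s^2-s+1)$ and
$$B(s,q)=\begin{cases}0,& q\le1/s,\\ (s-1)(sq-1),&1/s<q<q_s,\\ 1,&q\ge q_s.\end{cases}$$

**Theorem 3.** *Consider the multi-label model with $f=0$ and overlap at most $q$.*

*(a) An imputation that is correct under one explanation has error at most $B(s,q)$ on each label under any other. In particular, every conflict is at most $B(s,q)$, and $R(s,q,0)\le B(s,q)$.*

*(b) Suppose $s=2$ or $s-1$ is a prime power. For each rational $q>1/s$, some dataset with groups of size at most two has two explanations with conflict $B(s,q)$ on every label. Hence $R(s,q,0)\ge B(s,q)/2$ for all $q$.*

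*(c) For every $s\ge2$, $R(s,q,0)=0$ if and only if $q\le1/s$. Moreover, $R(s,q,0)\ge1/2$ if $q\ge q_{p+1}$ for some prime power $p\le s-1$.*

For $s$ as in (b), the data pass from unambiguous to completely ambiguous in a window of width less than $1/s^2$. For example, with five labels per sample, overlap $1/5$ permits perfect imputation. At overlap $5/21$, nothing beats a coin toss on pairs. By the prime number theorem, (c) places the transition at $(1+o(1))/s$ for all large $s$.

Next we allow noise, starting with the guarantees.

**Theorem 4.** *Consider the multi-label model.*

*(a) If $\gamma=1-qs-10f\sqrt s>0$, then $R_{\rm E}\le2qs^2f^2/\gamma^2$. If also $\sqrt2sf<\gamma$, then $R_{\rm E}=0$.*

*(b) If $\gamma_1=1-3qs-12f\sqrt s>0$, then Algorithm 1 has risk at most $qs^2f^2/\gamma_1$.*

Neither bound depends on the group size, the dimension or the number of labels. The corresponding lower bounds need only groups of size at most two.

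**Theorem 5.** *Consider the multi-label model.*

*(a) $R\ge\frac12\min\{1,\ q\lfloor2s(s-1)\sin^2\varphi\rfloor\}$.*

*(b) $R_{\rm E}\ge mq$ for every integer $1\le m<1/q$ with $m(1+qs)^2<2s(s-1)(1-mq)^2\sin^2\varphi$.*

*(c) If $q>1/s$, then $R_{\rm E}=1$ even for $f=0$.*

Thus, without noise, EAGLE is perfect below the optimal threshold $1/s$ and can fail completely just above it. With noise, the two theorems give exact constants.

**Corollary 6.** *In the multi-label model, if $qs\to0$, $f\sqrt s\to0$ and $sf\to\infty$, then*
$$R=(1+o(1))\,qs^2f^2,\qquad R_{\rm E}=(2+o(1))\,qs^2f^2,$$
*and Algorithm 1 attains the first value. If $s\to\infty$ and $qs\to0$, the noise threshold for $R=0$ is $(1+o(1))/(\sqrt2\,s)$.*

If the embeddings were known, nearest-point decoding would tolerate any $f<1/\sqrt{2s}$, because distinct noiseless samples are at least $\sqrt{2/s}$ apart. In the last regime, having to learn the embeddings therefore costs a factor $\sqrt s$ in noise tolerance.

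## 6 Extensions

**The completely ambiguous datasets.** The examples for Theorem 3(b) use the lines of $\mathrm{PG}(3,p)$, the three-dimensional projective space over the field with $p=s-1$ elements. Near the threshold, complete ambiguity forces this geometry.

**Theorem 7.** *Consider the multi-label model with $s\ge3$, $f=0$ and $q<1/(s-1)$. A dataset with two explanations satisfying $S_i\cap S_i'=\emptyset$ for all samples exists if and only if $s-1$ is a prime power and $q\ge q_s$. In any such dataset, the distinct sets $S_i$ are the lines of a disjoint union of copies of $\mathrm{PG}(3,s-1)$.*

**Correlated embeddings.** Orthonormality requires at least as many features as labels. The guarantee for EAGLE needs only small pairwise correlations.

**Proposition 8.** *If the unit embeddings satisfy $|\langle e_k,e_h\rangle|\le\mu$ for $h\ne k$, then Theorem 4(a) holds with $\gamma=1-qs-10f\sqrt s-4\mu s^2$.*

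## 7 Conclusions & Discussion

In the models studied here, the tolerable overlap is governed by the number of labels per sample. EAGLE reaches the noiseless threshold, and the room for improvement lies mainly in its handling of noise.

Several questions remain open. Inside the window $1/s<q<q_s$, Theorem 3(b) gives the largest conflict exactly, but the minimax risk only within a factor of two. We do not know the exact conflict when $s\ge3$ and $s-1$ is not a prime power. We also do not know the exact risk when both $qs$ and $f\sqrt s$ are of constant order. Finally, it would be useful to obtain these guarantees without solving (2) or (3) exactly.

## Appendix A: Tools

We write $\mathbf 1_S$ for the indicator vector of a label set $S$, and $b_h=\mathbf 1_{\{h\}}$.

**Füredi's theorem [Für81].** Consider a finite nonempty list of pairwise intersecting $s$-sets, with repeats allowed and $s\ge2$. Some element lies in at least a fraction $q_s$ of the list. If $s\ge3$ and every element lies in less than a fraction $1/(s-1)$, then the list contains all lines of a projective plane of order $s-1$. This is Füredi's bound on the fractional matching number, applied to weights proportional to the multiplicities.

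**Swapping.** Take a noiseless multi-label explanation. Let $\sigma$ permute the samples within each group so that $|S_{\sigma(i)}\cap S_{\sigma(i')}|=|S_i\cap S_{i'}|$ for all $i,i'$. Since
$$s\langle x_i,x_{i'}\rangle=|S_i\cap S_{i'}|, \tag{4}$$
some orthogonal map $Q$ satisfies $Qx_{\sigma(i)}=x_i$ for all $i$. Then $e_k'=Qe_k$ and $S_i'=S_{\sigma(i)}$ form a second explanation.

**Padding.** A *transversal* of $[s]\times[N]$ is a set $\{(1,n_1),\dots,(s,n_s)\}$. To *pad* a label $h$, identify it with one element of $[s]\times[N]$, treat the other elements as new labels, and add one singleton group for each transversal.

Each of these labels lies in $N^{s-1}$ new groups, and any two share at most $N^{s-2}$. So for large $N$, each of them shares at most a fraction $q$ of its groups with any other label. For the other old labels these fractions do not change.

**EAGLE maximizes the norm of the mean.** Exchanging the maxima shows that the optimum in (2) is the largest norm of a sum with one sample from each group of $\mathcal M_k$. By Cauchy–Schwarz, EAGLE's selection attains this norm, and $\hat e_k=\bar x_k/\|\bar x_k\|$ whenever $\bar x_k\ne0$.

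## Appendix B: Proofs

### Proof of Theorem 2

**(a)** The vector $e_k$ has value at least $\cos\varphi$ in (3), so $\tilde e_k$ does too. Each group in $\mathcal M_k$ therefore has a sample within angle $\varphi$ of $\tilde e_k$. The label of that sample belongs to the set $H$ of labels whose embeddings are within angle $2\varphi$ of $\tilde e_k$.

Suppose $k\notin H$. Then $\mathcal M_k\subseteq\bigcup_{h\in H}\mathcal M_h$ forces $|H|\ge t$. Summing over $t$ members of $H$ gives
$$t\cos2\varphi\le\Big\|\sum_h e_h\Big\|\le\sqrt{t+t(t-1)(1-\delta^2/2)}=t\cos2\varphi^\star ,$$
which contradicts $\varphi<\varphi^\star$. Hence $k\in H$, and $\langle\tilde e_k,e_k\rangle\ge\cos2\varphi\ge1-2f^2$.

**(b)** Take a unit vector $u$ and unit vectors $v_1,\dots,v_t\perp u$ with pairwise inner products $-1/(t-1)$. Put
$$c_a(\theta)=u\cos\theta+v_a\sin\theta,\qquad \psi=\min\{4\varphi^\star,\pi/2\}.$$
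For $a\ne a'$ we have $\|c_a(\theta)-c_{a'}(\theta)\|=\sqrt{2t/(t-1)}\,\sin\theta$. This equals $\delta$ at $\theta=2\varphi^\star$ and is at least $\delta$ at $\theta=\psi$. Also $\|c_a(\psi)-u\|=\min\{2\sin2\varphi^\star,\sqrt2\}\ge\delta$.

A *site* consists of the samples $y_a=c_a(\varphi^\star)$ and $z_a=c_a(\varphi^\star+\psi/2)$ for $a\in[t]$. It can be explained in two ways.

- *Active:* each $y_a$ has label $k$ with embedding $u$, and $z_a$ has label $h_a$ with embedding $c_a(\psi)$.
- *Inactive:* both $y_a$ and $z_a$ have label $h_a$ with embedding $c_a(2\varphi^\star)$.

In both cases the embeddings are $\delta$-separated, and each sample is within angle $\varphi^\star$ of its embedding.

Place $G$ sites in orthogonal subspaces, each with its own labels $h_a$. Let group $a$ contain $y_a$ and $z_a$ from every site. Add $t-1$ singleton copies of each $z_a$. Making any one site active and the rest inactive gives the same group labels. Every label lies in $t$ groups and two labels share at most one, so the overlap is $1/t\le q$.

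The $G$ possible embeddings of $k$ are orthonormal. Their inner products with any unit vector thus sum to at most $\sqrt G$.

**(c)** Here $t=2$, so $\varphi<\pi/8$. Take a unit vector $v\perp e_k$, and embeddings $e_1,e_2$ at distance $\delta$ that are orthogonal to $e_k$ and $v$. Each group of $\mathcal M_k$ has two samples. The first is $e_k\cos\varphi\pm v\sin\varphi$, with each sign in half of the groups. The second is $e_1$ in a fraction $q$ of the groups and $e_2$ in the rest. Add singleton copies of $e_1$ and $e_2$ until the overlap is $q$.

Divide the objective (2) by $|\mathcal M_k|$. Its value at $e_1$ is at least $1-(1-q)\delta^2/2>1-f^2/2$. At any $e$ within angle $\pi/8$ of $e_k$, the first sample is the closer one in every group. The value there is at most $\cos\varphi=1-f^2/2$, so no such $e$ is a maximizer. ∎

### Proof of Theorem 3

**(a)** Fix $k$ and an imputation that is correct under $(S_i')$. The samples selected for $k$ have pairwise intersecting sets $S_i'$. By (4), their sets $S_i$ under the other explanation also intersect pairwise. List these sets $S_i$, one for each group of $\mathcal M_k$. Every label $h\ne k$ lies in at most a fraction $q$ of the list.

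Let $\beta$ be the fraction of the list that omits $k$. If $\beta=1$, Füredi's theorem gives $q\ge q_s$. So suppose $0<\beta<1$.

For $h\ne k$, let $u_h$ be the fraction containing both $h$ and $k$, and $v_h$ the fraction containing $h$ but not $k$. Then $u_h+v_h\le q$, and
$$U=\sum_h u_h=(1-\beta)(s-1),\qquad V=\sum_h v_h=\beta s .$$
Every set containing $k$ meets every set omitting $k$, so $\sum_h u_hv_h\ge\beta(1-\beta)$.

For every real $\lambda$, Cauchy–Schwarz gives
$$u_hv_h\le(u_h+v_h)\big(\lambda^2u_h+(1-\lambda)^2v_h\big).$$
Taking $\lambda=V/(U+V)$ and summing, we get
$$\beta(1-\beta)\le\frac{qUV}{U+V}=\frac{q\,s(s-1)\,\beta(1-\beta)}{s-1+\beta}.$$
Thus $\beta\le(s-1)(sq-1)$, and in all cases $\beta\le B(s,q)$. A rule that follows any one explanation of its input therefore has risk at most $B(s,q)$.

**(b)** Let $p=s-1$ be a prime power. The points and lines of $\mathrm{PG}(3,p)$ are the subspaces of $\mathbb F_p^4$ of dimensions one and two. We view each line as its set of $s$ points. Fix a nondegenerate alternating form.

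The map $\ell\mapsto\ell^\perp$ is an involution on lines. It preserves intersection sizes, because
$$\dim(\ell_1^\perp\cap\ell_2^\perp)=4-\dim(\ell_1+\ell_2)=\dim(\ell_1\cap\ell_2).$$
The form is either zero or nondegenerate on a line $\ell$. Accordingly, either $\ell=\ell^\perp$, in which case we call $\ell$ *fixed*, or $\ell$ and $\ell^\perp$ are disjoint.

We need two counts. A point $P$ lies on $p^2+p+1$ lines, and the fixed ones among them are the $p+1$ inside the plane $P^\perp$. For any points $P,P'$, the number of lines with $P\in\ell$ and $P'\in\ell^\perp$ is $p+1$ if $P\perp P'$, and zero otherwise. Indeed, these are the lines through $P$ inside $P'^\perp$. If $P\perp P'$ and $P\neq P'$, exactly one of them, the line $PP'$, is fixed.

*Case $1/s<q<q_s$.* Use points as labels and lines as label sets. Take $n_0$ singleton groups for each fixed line, and $n_1$ two-sample groups for each unordered pair $\{\ell,\ell^\perp\}$ of distinct lines. Every label lies in $(p+1)n_0+p^2n_1$ groups. Swapping within each pair gives a second explanation, whose conflict on every label is
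$$\beta=\frac{p^2n_1}{(p+1)n_0+p^2n_1}.$$
Two distinct points share $n_0+pn_1$ groups if they are orthogonal, and $n_1$ groups otherwise. The overlap is therefore
$$\frac{1-\beta}{p+1}+\frac\beta p=\frac1s+\frac{\beta}{s(s-1)} .$$
We can choose $n_0,n_1$ to realize the rational value $\beta=(s-1)(sq-1)$, which makes the overlap $q$.

*Case $q\ge q_s$.* Use two disjoint copies of the points as labels. For every line $\ell$, form one group whose two samples have label sets $\ell$ in the first copy and $\ell^\perp$ in the second. Swapping within every group preserves intersection sizes and gives conflict $1$ on every label. Each label lies in $p^2+p+1$ groups. Two labels from the same copy share one group, and two from different copies share at most $p+1$. The overlap is $(p+1)/(p^2+p+1)=q_s$.

For $s=2$, use the points $1,2,3,4$ and all six pairs as lines. Let $\perp$ exchange $12$ and $34$ and fix the other lines. Call two points orthogonal unless they form the pair $12$ or $34$. All the counts above hold with $p=1$.

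The bound on $R$ follows from (1). It extends to irrational $q$ by monotonicity.

**(c)** Part (a) covers $q\le1/s$. For $q>1/s$, take labels $[s]\times[s]$ and $n$ singleton groups for each transversal. Add one group whose two samples have label sets $\{1\}\times[s]$ and $\{2\}\times[s]$. Each of these two sets meets every transversal once, so they can be swapped. This gives a positive conflict. The overlap is at most $(ns^{s-2}+1)/(ns^{s-1})$, which is below $q$ for large $n$.

For the last claim, start from the second construction in (b) over $\mathbb F_p$, and take $N\ge1/q$. Replace each group by one copy for every transversal $W$ of $[s-p-1]\times[N]$, adding the new labels $W$ to both samples. Swapping still preserves intersection sizes, and it has conflict $1$ on every point label.

Overlaps between points are unchanged. A new label occurs in at most a fraction $1/N$ of the groups of any other label. A point occurs in a fraction $1/(p^2+1)\le q_{p+1}$ of the groups of a new label, since there are $(p^2+1)(p^2+p+1)$ lines. ∎

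### Proof of Theorem 4(a) and Proposition 8

Put $c=qs$, $F=f\sqrt s$ and $\kappa=\mu s^2$, with $\mu=0$ for Theorem 4(a). Since $\gamma>0$, we have $c+4\kappa<1$ and $F<1/10$. Let $E$ have columns $e_h$. Then $\sqrt s\,x_i=E\mathbf 1_{S_i}+\eta_i$ with $\|\eta_i\|\le F$, and
$$|\langle Ey,Ey'\rangle-\langle y,y'\rangle|\le\mu\|y\|_1\|y'\|_1\quad\text{for all }y,y'. \tag{5}$$

Let $\beta$ be EAGLE's error on $k$, and put $a=1-\beta$. Correct its selection by replacing each wrong sample with a carrier of $k$ from the same group. Let $w,\eta$ be the averages of $\mathbf 1_{S_i},\eta_i$ over EAGLE's selection, and let $w^\circ,\eta^\circ$ be those over the corrected one.

We have $w_k=a$ and $w_k^\circ=1$. Off coordinate $k$, write $w=u+v$ and $w^\circ=u+v^\circ$, where $u$ comes from the unchanged groups. These vectors are nonnegative, and both sums have entries at most $q$. Also $\|u\|_1=a(s-1)$, $\|v\|_1=\beta s$ and $\|v^\circ\|_1\le\beta s$.

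*Correcting increases the noiseless norm.* For $h\ne k$ with $w_h>0$,
$$w_h^2-u_h^2\le q\Big(w_h-\frac{u_h^2}{w_h}\Big)\le q\big((1+a^2)w_h-2au_h\big).$$
The right side sums to $q\big(s(1-a^2)-a(1-a)^2\big)\le c(1-a^2)$. Since $\|w^\circ\|^2\ge1+\|u\|^2$, we obtain
$$\|w^\circ\|^2-\|w\|^2\ge(1-a^2)(1-c)=\beta(2-\beta)(1-c). \tag{6}$$

*The two selections are close.* We have $\|w-w^\circ\|_1\le2\beta s$ and $\|\eta-\eta^\circ\|\le2\beta F$. Moreover,
$$\|w-w^\circ\|^2\le\beta^2+\|v\|^2+\|v^\circ\|^2\le\beta^2+2\beta c,\qquad \|w-w^\circ\|\le\beta\sqrt{2s}.$$
Let $\Delta=\|E(w-w^\circ)\|$. By (5), $\Delta^2\le\|w-w^\circ\|^2+4\beta^2\kappa$. Hence
$$\Delta\le\sqrt3,\qquad \Delta\le2\beta+\min\{\sqrt{2\beta c},\ \beta\sqrt{2s}\}. \tag{7}$$
Likewise, $\|Ew\|^2$ and $\|Ew^\circ\|^2$ are at most $1+c+\kappa\le2$.

*Using optimality.* EAGLE maximizes the norm of the mean, so
$$0\le\big\langle E(w-w^\circ)+\eta-\eta^\circ,\ E(w+w^\circ)+\eta+\eta^\circ\big\rangle .$$
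Expanding and applying (5) and (6) gives
$$\beta(2-\beta)(1-c)\le4\beta\kappa+2F\Delta+\beta F(4\sqrt2+4F).$$
Write $2F\Delta=(2-\beta)F\Delta+\beta F\Delta$, and note that $\sqrt3+4\sqrt2+4F\le8$. Dividing by $2-\beta\ge1$ yields $\beta(1-c-4\kappa-8F)\le F\Delta$. With (7), this becomes
$$\beta\gamma\le F\min\{\sqrt{2\beta c},\ \beta\sqrt{2s}\}.$$
The first term gives $\beta\le2cF^2/\gamma^2=2qs^2f^2/\gamma^2$. The second gives $\beta=0$ when $\sqrt2sf<\gamma$. ∎

### Proof of Theorem 4(b)

Keep the notation above, with $\mu=0$. Now $F<1/12$ and $\gamma>2F$, so part (a) gives $\beta\le c/2$. We have $\sqrt s\,\bar x_k=Ew+\eta$. Put
$$\theta=E^\top\eta,\qquad \tau_j^2=\sum_{h\in\mathcal L_j\setminus\{k\}}\theta_h^2 .$$
Then $\|\theta\|\le F$. By the overlap bound, the average of $\tau_j^2$ over $\mathcal M_k$ is at most $qF^2$.

Fix a group $j$ in which Algorithm 1 errs with probability $\lambda>0$. Let $x^-$ be the $\alpha$-weighted mean of the samples not carrying $k$. Let $x^+$ be the $\alpha$-weighted mean of the carriers, or any carrier if $\lambda=1$. Put $y=x^--x^+$.

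The projection of $2s\bar x_k$ onto the convex hull of the group is $x^++\lambda y$. Since $x^+$ lies in the hull, optimality of the projection gives
$$2s\langle y,\bar x_k\rangle\ge\langle y,x^+\rangle+\lambda\|y\|^2\ge-1-2f+\lambda\|y\|^2. \tag{8}$$
The last step uses $\|x^+\|\le1$ and the fact that any two samples have inner product at least $-2f$.

Write $\sqrt s\,y=Ez+\zeta$, where $z$ is the corresponding difference of averaged indicators and $\|\zeta\|\le2F$. The vector $z$ is supported on $\mathcal L_j$. It has $z_k=-1$ and $\|z\|\le\sqrt s\|y\|+2F$, and its positive entries sum to at most $s$. Therefore
$$\begin{aligned}
\langle z,w\rangle&\le c-1+\beta,\\
\langle z,\theta\rangle&\le F+\sqrt s\,\|y\|\tau_j+2F^2,\\
\langle\zeta,Ew+\eta\rangle&\le2F(\sqrt2+F).
\end{aligned}$$
The left sides sum to $s\langle y,\bar x_k\rangle$. Substituting into (8), and using $2f\le\sqrt2F$ and $F<1/12$, we get
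$$2\sqrt s\,\|y\|\tau_j\ge1-2\beta-2c-10F+\lambda\|y\|^2\ge\gamma_1+\lambda\|y\|^2 .$$
In particular $y\ne0$. The right side is at least $2\sqrt{\gamma_1\lambda}\,\|y\|$, so $\lambda\le s\tau_j^2/\gamma_1$. Averaging over $j$ bounds the expected error by $sqF^2/\gamma_1=qs^2f^2/\gamma_1$. ∎

### Proof of Theorem 5

**(a)** Let $m=\min\{\lfloor2s(s-1)\sin^2\varphi\rfloor,\lceil1/q\rceil\}$. We may assume $m\ge1$. The *core labels* are $k,k_1,\dots,k_m$ and the elements of $(s-1)$-sets $T_a,T_a'$ for $a\in[m]$, all distinct. A group of type $a$ has two samples with the following label sets.

| | First explanation | Second explanation |
|---|---|---|
| Sample 1 | $\{k\}\cup T_a$ | $\{k_a\}\cup T_a$ |
| Sample 2 | $\{k_a\}\cup T_a'$ | $\{k\}\cup T_a'$ |

If $mq\ge1$, take one group of each type. The conflict on $k$ is then $1$. Otherwise, pad $k$ so that it lies in $n_0=N^{s-1}$ singleton groups, and take $n_1=\lfloor qn_0/(1-mq)\rfloor$ groups of each type. Then $n_1/(n_0+mn_1)\le q$, and the conflict $mn_1/(n_0+mn_1)$ tends to $mq$ as $N\to\infty$.

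In both cases, pad all the other core labels, so that the overlap is at most $q$. Each padding sample has the same labels in both explanations, and at most one of them is a core label.

It remains to choose embeddings and features that fit both explanations. Put $d_a=b_k-b_{k_a}$ and $g_a=\mathbf 1_{T_a}-\mathbf 1_{T_a'}$, and define
$$A=\frac1{2(s-1)}\sum_{a=1}^m\big(d_ag_a^\top-g_ad_a^\top\big),\qquad Q=(I-A)^{-1}(I+A).$$
Since $A$ is skew-symmetric, its Cayley transform $Q$ is orthogonal, and $\|(I-A)^{-1}\|\le1$. Use the embeddings $b_h$ in the first explanation and $Qb_h$ in the second. For a sample with label sets $S$ and $S'$,
$$\|Q\mathbf 1_{S'}-\mathbf 1_S\|\le\|\mathbf 1_{S'}-\mathbf 1_S+A(\mathbf 1_S+\mathbf 1_{S'})\|. \tag{9}$$

The nonzero columns of $2(s-1)A$ are $-\sum_ag_a$ for $k$, $g_a$ for $k_a$, $d_a$ for labels in $T_a$, and $-d_a$ for labels in $T_a'$. Every column of $A$ therefore has norm at most $\rho=\sqrt{m/(2(s-1))}$. Also $2A\mathbf 1_{T_a}=d_a$ and $2A\mathbf 1_{T_a'}=-d_a$.

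For either sample of type $a$, the vector on the right of (9) reduces to $A(b_k+b_{k_a})$. For a padding sample it is zero or twice a column of $A$. Hence the two noiseless unit vectors of every sample are at distance at most $2\rho/\sqrt s\le2\sin\varphi$. Their normalized midpoint is within $f$ of both, and we take it as the feature. Now apply (1).

**(b)** Use the groups and the first explanation from (a), with the given $m$. Make all samples noiseless except the singleton samples that carry $k$. Replace each such sample $x$ by $x\cos\varphi+v\sin\varphi$, where
$$v=-\frac{\sum_ag_a}{\sqrt{2m(s-1)}} .$$
Since $v$ is a unit vector orthogonal to $x$, the new sample is a unit vector at distance $f$ from $x$.

The singletons form a fraction $\omega\ge1-mq$ of $\mathcal M_k$. Whatever EAGLE selects, $\sqrt s\,\bar x_k=w+\omega\sqrt s\,v\sin\varphi$, where $w\ge0$, $0<w_k\le1$, and $w_h\le q$ for $h\ne k$. Let $x^+$ be the carrier in a group of type $a$, and $x^-$ the other sample. Then
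$$s\langle x^--x^+,\bar x_k\rangle\ge-(1+qs)+(1-mq)\sqrt{2s(s-1)/m}\,\sin\varphi>0 .$$
Since $\hat e_k$ is a positive multiple of $\bar x_k$, EAGLE errs in every two-sample group. The fraction of such groups in $\mathcal M_k$ tends to $mq$.

**(c)** Fix $q'\in(1/s,q]$. List every transversal of $[s]\times[s]$ exactly $n$ times, and add one more copy of one of them. Let $w$ be the vector of label frequencies in this list. For large $n$ its entries are at most $q'$. Its $s^2$ entries sum to $s$ and are not all equal, so $\|w\|^2>1$. Repeat the list until its length $M$ satisfies $\|w\|^2>1+(s-1)/M$.

Form one group for each entry. One sample has that transversal as its label set. The other carries $k$ and $s-1$ new labels. Pad all these labels except $k$. The overlap is then at most $q$.

A selection that takes the carrier of $k$ in a fraction $a$ of the groups has a mean $\bar x$ with
$$s\|\bar x\|^2\le a^2+(s-1)/M+q's(1-a).$$
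Taking no carriers gives $s\|\bar x\|^2=\|w\|^2$. EAGLE does at least as well, so its value of $a$ satisfies $a^2+q's(1-a)>1$. This means $(1-a)(q's-1-a)>0$, and so its error $1-a$ exceeds $2-q's$. Let $q'\downarrow1/s$. ∎

### Proof of Corollary 6

The first set of assumptions implies $s\to\infty$, $\sin\varphi\sim f$, $\gamma,\gamma_1\to1$ and $qs^2f^2\to0$. Theorems 4(b) and 5(a) then give the value of $R$. For $R_{\rm E}$, combine Theorem 4(a) with Theorem 5(b), taking $m=\lfloor(2-\varepsilon)s^2f^2\rfloor$ for any fixed small $\varepsilon>0$.

For the threshold, Theorem 4(a) eventually gives $R=0$ at $f=(1-\varepsilon)/(\sqrt2s)$. Theorem 5(a) eventually gives $R>0$ at $f=(1+\varepsilon)/(\sqrt2s)$. Finally, $R$ is nondecreasing in $f$. ∎

### Proof of Theorem 7

Existence follows from the second construction for Theorem 3(b). Conversely, take such a dataset and put $p=s-1$. Its conflict is $1$, so $q\ge q_s$ by Theorem 3(a).

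For a label $k$, let $\mathcal F_k=\{S_i':k\in S_i\}$. This family is intersecting by (4), and none of its members contains $k$. Choosing one carrier of $k$ from each group of $\mathcal M_k$ gives a list of members in which every label has frequency at most $q<1/(s-1)$. By Füredi's theorem, $\mathcal F_k$ contains a projective plane of order $p$.

The family has no other members. Indeed, a member $X$ meets every line of the plane, so it contains two of its points. If the line joining them had a point outside $X$, meeting all $p+1$ lines through that point would require $|X|\ge p+2$. So $X$ is that line. By symmetry, $\{S_i:h\in S_i'\}$ is also a projective plane of order $p$ for every label $h$.

Now call the labels *points* and the distinct sets $S_i$ *lines*. By (4), $S_i\mapsto S_i'$ is a bijection between distinct label sets that preserves intersection sizes. The description of $\mathcal F_k$ shows that each point lies on exactly $p^2+p+1$ lines, any two of which meet only there. If two lines meet, their images share a label $h$, so both lines belong to the plane $\{S_i:h\in S_i'\}$.

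It follows that collinearity is an equivalence relation. Within a class, two points lie on a unique line, and every line has $p+1\ge3$ points. If lines $AB$ and $CD$ meet, then so do $AC$ and $BD$, because all four lie in one projective plane. These are the Veblen–Young axioms, so each class is a projective space of order $p$. The number of lines through a point shows that its dimension is three.

By the Veblen–Young theorem and Wedderburn's theorem, a finite projective space of dimension at least three is the projective space over a finite field [BR98]. Hence $p$ is a prime power, and each class is $\mathrm{PG}(3,p)$. ∎
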